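\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\title{Fully Dynamic Online Selection through Local Schemes:\\ A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit fully dynamic online selection, where a selected element uses resources for a limited time. The main theorem of Avadhanula, Celli, Colini-Baldeschi, Leonardi and Russo states that every $(b,c)$-selectable greedy online contention resolution scheme (OCRS) yields one with the same parameters in this setting. That statement cannot be proved at full strength, because it is false: temporal graphic matroids admit no contention resolution scheme with constant parameters, even offline. We give a two-paragraph proof of a corrected statement with the same $b$ and $c$. It assumes that the given scheme is \emph{local}, and it measures selectability when an element arrives. Neither correction can be omitted. The corrected theorem recovers the constants claimed for single choice, matchings and knapsacks. For arbitrary schemes, we give a reduction that loses a logarithmic factor.
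\end{abstract}

\section{Introduction}

Consider a laboratory that lends out equipment. Requests come in one at a time and must be answered on the spot, and borrowed items are returned after a while. The loans outstanding at any moment have to satisfy a packing constraint, while the loans granted over a whole year need not.

\citet{ACCLR23} call this \emph{fully dynamic online selection}. When nothing is ever returned, a standard solution is to round a fractional plan with a greedy \emph{online contention resolution scheme} (OCRS). Their Theorem~1 asserts that any such scheme extends to the dynamic setting with no loss: one applies its feasibility test only to the selected elements that are still active.

The difficulty is that the test depends on the fractional plan. A dynamic plan usually lies outside the polytope on which the scheme has a guarantee. Its restriction to the elements active at one moment lies inside, but different moments may give different tests. We show that the theorem has a very short proof when these tests agree, and that it fails in general.

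\subsection{Our Contributions}

We do not prove the theorem as originally stated. We refute it, and prove a corrected version.

\begin{itemize}
\item[] \textbf{A short proof for local schemes.} A scheme is \emph{local} if its verdict on a set depends only on its random seed and on the coordinates of the plan inside that set. For local schemes, the reduction preserves both $b$ and $c$, with selectability measured on arrival (Theorem~\ref{thm:local}). The proof applies the given guarantee to the plan restricted to the active elements, and uses no outside result. It covers single choice, matchings and knapsacks with the constants claimed by \citet{ACCLR23}.

\item[] \textbf{Limits of the general reduction.} Graphic matroids have $(b,1-b)$-selectable greedy OCRSs, yet no constants $b,c>0$ are achievable for their temporal versions by any scheme (Theorem~\ref{thm:matroid}). Hence locality cannot be dropped. Measuring selectability on arrival is also needed, already for single choice (Proposition~\ref{prop:strict}). Without either correction, a different reduction works at the price of dividing $c$ by $1+\lfloor\log_2 m\rfloor$, where $m$ is the number of elements (Proposition~\ref{prop:log}).
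\end{itemize}

\subsection{Related Work}

Contention resolution schemes are due to \citet{CVZ11}, and greedy OCRSs to \citet{FSZ16}. The temporal model, the algorithm we analyze, and the division of the analysis into greediness and selectability come from \citet{ACCLR23}. Their examples for matchings and single choice already confine the calculation to active elements, and Theorem~\ref{thm:local} isolates the reason this works. Their general proof, the only one we know of, instead appeals to an injection between selected sets at two unrelated fractional points. Such an injection does not compare probabilities, and this step cannot be repaired in general.

Our counterexample uses the \emph{survival game} of online Ramsey theory \citep{KK09}; see also \citet{GHK04}. Lemma~\ref{lem:game} is the graph case of Kierstead and Konjevod's theorem on this game, reproved here for completeness. Unfolding an online strategy into one static instance is the game-graph method described by \citet{KW17}. \citet{Fu22} showed that graphic matroids have no constant-factor \emph{oblivious} scheme. In our lower bound, the scheme knows the entire instance.

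Two recent papers obtain positive results for matroids in other dynamic models. \citet{ANN26} treat reusable products under stationary arrivals, where one static fractional point describes all times. \citet{FKLS26} follow a changing fractional point, and allow earlier choices to be revised.

\section{Preliminaries}

Let $\cE$ be a ground set of $m$ elements. We write $S+e$ for $S\cup\{e\}$, and $\bx|_W$ for the vector that equals $\bx$ on $W$ and is zero elsewhere. A \emph{packing family} is a nonempty collection $\cF\subseteq 2^{\cE}$ closed under taking subsets. Its polytope $\cP_\cF$ is the convex hull of $\{\bone_S:S\in\cF\}$. The \emph{sample} $R(\bx)$ contains each element $e$ independently with probability $x_e$.

\begin{definition}[Greedy OCRS]\label{def:greedy}
Let $b,c\in[0,1]$. A \emph{greedy OCRS} $\pi$ for $\cF$ assigns a packing family $\cF_{\pi,\bx}\subseteq\cF$ to each $\bx\in b\cP_\cF$, possibly using a random seed drawn independently of $\bx$ and the sample. It accepts an arriving element of $R(\bx)$ exactly when the accepted set stays in $\cF_{\pi,\bx}$.

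An element $e$ is \emph{free} for a pair $(\cG,R)$ if $S+e\in\cG$ for every $S\in\cG$ with $S\subseteq R$. The scheme is \emph{$(b,c)$-selectable} if, for all $\bx\in b\cP_\cF$, each $e$ is free for $(\cF_{\pi,\bx},R(\bx))$ with probability at least $c$.
\end{definition}

\begin{definition}[Local OCRS]
A greedy OCRS $\pi$ is \emph{local} if, for every value of the seed, every set $S$, and all $\bx,\bx'\in b\cP_\cF$ that agree on $S$,
\[
S\in\cF_{\pi,\bx}\iff S\in\cF_{\pi,\bx'}.
\]
\end{definition}

\begin{example}[Matchings; \citealp{FSZ16}]\label{ex:matching}
The seed consists of independent uniform variables $U_e\in[0,1]$, one per edge. Let $H$ contain the edges with $U_e\le(1-\exp(-x_e))/x_e$, reading the ratio as $1$ when $x_e=0$. Let $\cF_{\pi,\bx}$ consist of the matchings inside $H$. This scheme is local.

An edge $e$ is free if it is in $H$ and no adjacent edge is in $H\cap R(\bx)$. The ratio above is at least $\exp(-x_e)$, so this has probability at least
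\[
\exp\Big(-x_e-\sum_{f\text{ adjacent to }e}x_f\Big)\ge\exp(-2b).
\]
On a star, the bound is $\exp(-b)$. This is the single-choice constraint, for which see also \citet{Liv21}.
\end{example}

\section{Fully Dynamic Online Selection}

A \emph{schedule} gives the elements distinct arrival times $s_e\in[m]$ and activity times $d_e\in[m]$. It is fixed before the seed and the sample are drawn.

\begin{definition}[Temporal Constraints]
The elements \emph{active} when $e$ arrives are $\cE_e=\{f:s_f\le s_e\le s_f+d_f\}$. The temporal version of $\cF$ is the packing family
\[
\cF^{\bd}=\{S: S\cap\cE_e\in\cF\text{ for all }e\in\cE\},
\]
and its polytope is denoted by $\cP^{\bd}_\cF$.
\end{definition}

\begin{observation}\label{obs:restrict}
If $\by\in b\cP^{\bd}_\cF$ and $W\subseteq\cE_e$, then $\by|_W\in b\cP_\cF$. Indeed, restriction is linear, and $S\cap W\in\cF$ for every $S\in\cF^{\bd}$.
\end{observation}

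Applied literally to $\cF^{\bd}$, Definition~\ref{def:greedy} asks that $e$ be compatible even with elements that have not arrived yet. Only earlier elements can prevent its selection, which suggests the following notion.

\begin{definition}[Selectability on Arrival]
A greedy OCRS for $\cF^{\bd}$, with families $\cG_{\by}$, is \emph{$(b,c)$-selectable on arrival} if, for all $\by\in b\cP^{\bd}_\cF$, each $e$ is free for $(\cG_{\by},\{f\in R(\by):s_f<s_e\})$ with probability at least $c$.
\end{definition}

This event is independent of whether $e$ is sampled, so such a scheme selects $e$ with probability at least $c\,y_e$. The last displayed inequality in the proof of \citet[Theorem~1]{ACCLR23} is also a guarantee on arrival. That proof equates it with the literal notion, but the two differ (Proposition~\ref{prop:strict}).

\section{Local OCRS for Fully Dynamic Online Selection}

Fix $\by\in b\cP^{\bd}_\cF$ and draw the seed of $\pi$ once. By Observation~\ref{obs:restrict}, we may define
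\[
\cF_e:=\cF_{\pi,\,\by|_{\cE_e}}\qquad\text{for each }e\in\cE.
\]
Algorithm~\ref{alg:red} is the reduction of \citet{ACCLR23} with its test made precise. They test membership in $\cF_{\pi,\by}$, although $\by$ may lie outside the domain of $\pi$. The tested set is contained in $\cE_e$, so the only verdict compatible with locality is that of $\cF_e$.

\begin{algorithm}[ht]
\caption{Temporal OCRS from a Local OCRS}\label{alg:red}
\textbf{Input:} a local greedy OCRS $\pi$ and a point $\by\in b\cP^{\bd}_\cF$\;
Draw the seed of $\pi$, and set $S\gets\emptyset$\;
\For{each element $e$, in order of arrival}{
  \lIf{$e\in R(\by)$ and $(S\cap\cE_e)+e\in\cF_e$}{$S\gets S+e$}
}
\textbf{return} $S$\;
\end{algorithm}

\begin{theorem}\label{thm:local}
Let $\pi$ be a local $(b,c)$-selectable greedy OCRS for a packing family $\cF$. For every schedule, Algorithm~\ref{alg:red} is a greedy OCRS for $\cF^{\bd}$ that is $(b,c)$-selectable on arrival.
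\end{theorem}

\begin{proof}
\textbf{Greediness.} Consider the packing family $\cG=\{S:S\cap\cE_f\in\cF_f\text{ for all }f\}\subseteq\cF^{\bd}$. It suffices to show that, if $S\in\cG$ consists of elements arriving before $e$, then
\begin{equation}\label{eq:test}
S+e\in\cG\iff(S\cap\cE_e)+e\in\cF_e.
\end{equation}
For the forward direction, take $f=e$. Conversely, adding $e$ affects only the conditions with $e\in\cE_f$. For such $f$ we have $s_e\le s_f$, so every member of $S$ active at time $s_f$ was active at time $s_e$. Thus $(S+e)\cap\cE_f$ is a subset of $(S\cap\cE_e)+e$, and belongs to $\cF_e$. It lies inside $\cE_e\cap\cE_f$, so by locality it belongs to $\cF_f$.

\textbf{Selectability.} The set $R(\by)\cap\cE_e$ is distributed as $R(\by|_{\cE_e})$. By the guarantee of $\pi$, the element $e$ is therefore free for $(\cF_e,R(\by)\cap\cE_e)$ with probability at least $c$. On this event, take any $S\in\cG$ consisting of sampled elements arriving before $e$. Since $S\cap\cE_e\in\cF_e$, we get $(S\cap\cE_e)+e\in\cF_e$, and \eqref{eq:test} gives $S+e\in\cG$.
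\end{proof}

The algorithm needs no knowledge of the future schedule. The proof uses only that every $\by|_{\cE_e}$ lies in the domain of $\pi$, so it applies equally to a linear relaxation imposed on each active set. Example~\ref{ex:matching} now gives the parameters $(b,\exp(-2b))$ for temporal matchings and $(1,\exp(-1))$ for temporal single choice. Appendix~\ref{app:knapsack} gives $(b,\frac{1-2b}{2-2b})$ for temporal knapsacks.

\section{Fully Dynamic Online Selection with Arbitrary OCRS}\label{sec:limits}

We now show that neither correction in Theorem~\ref{thm:local} can be omitted. Both counterexamples use the following schedules. Take a finite rooted tree whose inner nodes carry disjoint sets of elements, and place one \emph{dummy} element at each leaf. Dummies only serve to make activity times positive, and always have $y_e=0$.

List the elements in depth-first preorder. Give each dummy activity time $1$, and keep the elements of an inner node active up to the arrival of the last dummy below it. When an element of a node arrives, all active non-dummy elements belong to that node or its ancestors. At a leaf, all elements of its ancestors are active. This proves the following.

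\begin{observation}\label{obs:tree}
Under this schedule, a dummy-free set is in $\cF^{\bd}$ if and only if its elements on each root-to-leaf path form a member of $\cF$.
\end{observation}

\subsection{Graphic Matroids}

Every matroid has a $(b,1-b)$-selectable greedy OCRS for every $b\in[0,1]$ \citep[Theorem~1.8]{FSZ16}. The general reduction, with either notion of selectability, would thus select each element with probability at least $y_e/2$ whenever $\by\in\frac12\cP^{\bd}_\cF$. The next theorem refutes this. It applies to all algorithms, including those that see the schedule and the whole sample in advance.

\begin{theorem}\label{thm:matroid}
For all $b,c\in(0,1]$ there are a graphic matroid $\cF$, a schedule, and a point $\by\in b\cP^{\bd}_\cF$ such that no random set $A\subseteq R(\by)$ with $A\in\cF^{\bd}$ satisfies $\Pr[e\in A]\ge c\,y_e$ for all $e$.
\end{theorem}

The \emph{survival game} with parameter $q\ge3$ starts with a finite set of live vertices. In each round, Presenter names $q$ live vertices. Chooser \emph{links} two of them, and the other $q-2$ die.

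\begin{lemma}[\citealp{KK09}]\label{lem:game}
For every $t\ge1$ there is an $N_t$ such that Presenter, playing within any $N_t$ live vertices, can force $t$ of them to be pairwise linked.
\end{lemma}

\begin{proof}
Within $q^k$ live vertices, Presenter can force a \emph{$k$-star}: a live center linked to $k$ other live vertices. This is trivial for $k=0$. Given $q^{k+1}$ vertices, she forces $k$-stars in $q$ disjoint blocks and then names their centers. Either of the two centers that Chooser links is now the center of a $(k+1)$-star.

Set $N_1=1$ and $N_{t+1}=q^{N_t}$. To obtain $t+1$ pairwise linked vertices, she forces an $N_t$-star and continues inductively within its leaves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Let $r=\lceil4/c^2\rceil$, $n=\lceil r/b\rceil$, $q=rn$ and $t=q^2$.

\textbf{Construction.} Fix the strategy of Lemma~\ref{lem:game} on a set $V$ of $N_t$ vertices. Split each set that Presenter names into $r$ numbered parts of size $n$, and let Chooser link only vertices from different parts. The possible plays form a finite rooted tree. Its inner nodes are Presenter's moves, and their children correspond to Chooser's replies.

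For each inner node, create a new vertex, its \emph{hub}, and join the hub to the $q$ named vertices. The node carries these $q$ edges, and the edges to the $i$th part have \emph{color} $i$. The dummies are isolated edges. Let $\cF$ be the family of forests of the resulting graph, with the schedule of Observation~\ref{obs:tree}. Set $y_e=1/n$ on every colored edge.

\textbf{Feasibility of $\by$.} Fix a color $i$ and a play. We claim that, after each round, the edges of color $i$ created so far form a forest with at most one live vertex of $V$ in each component. This holds initially. A new hub is joined in color $i$ to $n$ live vertices, which lie in distinct components, so no cycle appears. At most one of these $n$ vertices survives the round, which proves the claim.

By Observation~\ref{obs:tree}, the set $C_i$ of all edges of color $i$ belongs to $\cF^{\bd}$. Since $r/n\le b$ and $\emptyset\in\cF^{\bd}$, we get $\by=\frac1n\sum_{i=1}^r\bone_{C_i}\in b\cP^{\bd}_\cF$.

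\textbf{A likely pair at every hub.} Suppose that $A$ exists, and fix a hub. Let $X_i$ count its edges of color $i$ in $A$. Then $\E[X_i]\ge c$. Also, $X_i$ is at most the number of these $n$ edges that are sampled, which is binomial with mean $1$, so $\E[X_i^2]\le2$. By Cauchy--Schwarz,
\[
\Pr[X_i>0]\ge\frac{\E[X_i]^2}{\E[X_i^2]}\ge\frac{c^2}{2}.
\]
Hence the number $Z$ of colors that $A$ uses at this hub has $\E[Z]\ge2$. The set $A$ contains at least $Z-1$ pairs of differently colored edges at the hub, and thus at least one in expectation. There are fewer than $q^2/2=t/2$ such pairs. So some fixed pair is contained in $A$ with probability greater than $2/t$.

\textbf{Contradiction.} Let Chooser always link the two endpoints in $V$ of such a pair. This determines one play, which depends on the distribution of $A$ but not on its outcome. The play ends with $t$ pairwise linked vertices. Each of these $\binom t2$ links corresponds to a two-edge path through its own hub, and the expected number of these paths contained in $A$ exceeds
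\[
\binom t2\cdot\frac2t=t-1.
\]
So, with positive probability, $A$ contains $t$ of them. Any $t$ links on $t$ vertices contain a cycle, and so does the union of the corresponding paths. This cycle is carried by a single root-to-leaf path, contradicting Observation~\ref{obs:tree}.
\end{proof}

Together, Theorems~\ref{thm:local} and~\ref{thm:matroid} also show that graphic matroids have no local greedy OCRS with constant parameters.

\subsection{Selectability against Later Arrivals}

We finally consider the literal notion of Definition~\ref{def:greedy} for $\cF^{\bd}$. It cannot be preserved even for single choice, which has a local $(b,\exp(-b))$-selectable scheme. The proofs of the next two results are in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:strict}
Let $b\in(0,1]$ and let $k\ge2$ be an integer. There are a rank-one matroid $\cF$ on at most $2\lceil k^2/b\rceil^k$ elements and a schedule such that every $(b,c)$-selectable greedy OCRS for $\cF^{\bd}$ has $c\le2/k$.
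\end{proposition}

\begin{proposition}\label{prop:log}
If $\cF$ has a $(b,c)$-selectable greedy OCRS, then, for every schedule known in advance, $\cF^{\bd}$ has a $(b,c/L)$-selectable greedy OCRS, where $L=1+\lfloor\log_2m\rfloor$.
\end{proposition}

For fixed $b$, Proposition~\ref{prop:strict} forces a loss of $\Omega(\log m/\log\log m)$. Thus Proposition~\ref{prop:log} is optimal up to a factor $O(\log\log m)$.

\section{Conclusion and Future Work}

For local schemes, the lossless reduction to temporal constraints follows by restricting the fractional point to the active elements. For arbitrary schemes, no reduction can lose only constant factors. Our graphic instances are very large, and the best guarantee for temporal matroids as a function of $m$ remains to be determined. Theorem~\ref{thm:matroid} concerns contention resolution, so it also leaves open whether other methods can be constant-competitive against the integral offline optimum.

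\appendix

\section{A Local OCRS for Knapsacks}\label{app:knapsack}

The knapsack scheme of \citet{FSZ16} chooses between large and small items with a coin whose bias depends on all of $\bx$. The following variant has the same guarantee. Its family does not depend on $\bx$, so it is local.

Let the capacity be $1$, let the sizes be $a_e\in[0,1]$, and suppose that $\sum_e a_ex_e\le b\le\frac12$. Put
\[
\theta_e=\min\Big\{1,\frac{a_e}{1-b}\Big\},\qquad \gamma=\frac{1-2b}{1-b}\le1-b.
\]
Toss a fair coin. On heads, allow every feasible set. On tails, put each $e$ in a set $H$ independently with probability $\theta_e$, and allow the subsets of $H$ with at most one element.

On tails, $e$ is free if it is in $H$ and no other element is in $H\cap R(\bx)$. Since $\sum_f\theta_fx_f\le b/(1-b)=1-\gamma$, this has probability at least $\theta_e\gamma$.

On heads, $e$ is free if the other sampled elements have total size at most $1-a_e$. If $\theta_e<1$, then $a_e<1-b$, and Markov's inequality bounds the probability of this event from below by
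\[
1-\frac{b}{1-a_e}\ge1-a_e-b=(1-\theta_e)(1-b)\ge(1-\theta_e)\gamma.
\]
If $\theta_e=1$, the lower bound $(1-\theta_e)\gamma$ is trivial. Averaging over the coin, $e$ is free with probability at least $\gamma/2=\frac{1-2b}{2-2b}$.

\section{Omitted Proofs from Section~\ref{sec:limits}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Let $n=\lceil k^2/b\rceil$ and $p=b/k$. Apply Observation~\ref{obs:tree} to the complete $n$-ary tree of depth $k$, with one element at each node. There are at most $2n^k$ elements. Each of the $k$ levels of inner nodes is in $\cF^{\bd}$, so setting $y_e=p$ on the inner nodes gives $\by\in b\cP^{\bd}_\cF$.

Fix a packing family $\cG\subseteq\cF^{\bd}$. Let $H$ be the set of inner nodes $e$ with $\{e\}\in\cG$, and let $h_e$ count the proper descendants of $e$ in $H$. Let $\varphi_e$ be the probability that an inner node $e$ is free for $(\cG,R(\by))$. Taking $S=\emptyset$ shows that $\varphi_e=0$ for $e\notin H$. Taking $S$ to be a single sampled descendant in $H$ shows that $\varphi_e\le(1-p)^{h_e}$.

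Let $Q$ be the set of the $k$ inner nodes on a uniformly random root-to-leaf path. For $e\in H$, let $\lambda_e$ be the probability, given $e\in Q$, that $e$ is the deepest node of $Q\cap H$. Given $e\in Q$, each proper descendant of $e$ lies in $Q$ with probability at most $1/n$. Hence $1\le\lambda_e+h_e/n$, and
\[
\varphi_e\le\lambda_e+\frac{h_e(1-p)^{h_e}}{n}\le\lambda_e+\frac1{pn}\le\lambda_e+\frac1k.
\]
At most one node of $Q\cap H$ is deepest, so $\sum_{e\in H}\Pr[e\in Q]\lambda_e\le1$. It follows that $\sum_e\Pr[e\in Q]\varphi_e\le2$, the sum being over the inner nodes. Averaging over the scheme's choice of $\cG$ gives $kc\le2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
We use the classify-and-randomly-select technique of \citet{ABFR94}. Let $\pi$ be the given scheme and let $\by\in b\cP^{\bd}_\cF$. For each $e$, let $\tau_e$ be the integer in $[s_e,s_e+d_e]\cap[m]$ divisible by the highest power of two. It is unique, since a multiple of $2^{j+1}$ lies between any two odd multiples of $2^j$. The group $W_\tau=\{e:\tau_e=\tau\}$ is active at time $\tau$, so $\by|_{W_\tau}\in b\cP_\cF$ by Observation~\ref{obs:restrict}.

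Draw $j$ uniformly from $\{0,\dots,L-1\}$, and keep the groups for which $\tau$ is an odd multiple of $2^j$. Within $[m]$, the elements of such a group are active only at times strictly between $\tau-2^j$ and $\tau+2^j$. These ranges are disjoint, so each active set $\cE_e$ meets at most one kept group.

Let $\cG$ consist of the sets $S$ that lie in the union of the kept groups and satisfy $S\cap W_\tau\in\cF_{\pi,\by|_{W_\tau}}$ for each kept group. Then $\cG$ is a packing subfamily of $\cF^{\bd}$. An element $e\in W_\tau$ is free for $(\cG,R(\by))$ whenever $W_\tau$ is kept and $e$ is free for $(\cF_{\pi,\by|_{W_\tau}},R(\by)\cap W_\tau)$. These two events are independent, and have probabilities $1/L$ and at least $c$.
\end{proof}

\end{document}
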